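# Sharp Condition Number Bounds for Multi-Color SSOR Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the condition number of an SSOR-preconditioned symmetric positive definite system for every ordering and every relaxation parameter $0<\omega<2$, the same $\omega$ being used for all unknowns. The upper and lower bounds differ by an absolute constant for Stieltjes matrices and by a factor $O(\log c)$ in general, where $c\ge 2$ is the number of colors. Up to these factors, no ordering and no $\omega$ can do better than the square root of the condition number of the diagonally scaled matrix.

For the five-point Dirichlet Laplacian on an $n\times n$ grid, the best condition number over all $c$-color orderings and all $\omega$ is shown to have the order
$$n\sqrt{1+\frac{n\,\max(2n-1-c,\,0)}{c}} .$$
It is thus of order $n^2/\sqrt c$ for $c\le(2-\varepsilon)n$, with $\varepsilon>0$ fixed, and falls to order $n$ only when $c$ is within a bounded distance of $2n$ or larger. These results prove, in terms of condition numbers, a conjecture of Adams on the choice of $\omega$ for multi-color orderings.

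## 1. Introduction

Let $Ku=f$ be a symmetric positive definite system of order $N$, scaled so that
$$K=I-U-U^T$$
with $U$ strictly upper triangular. The SSOR preconditioning matrix is
$$P=\frac{(I-\omega U^T)(I-\omega U)}{\omega(2-\omega)},\qquad 0<\omega<2. \tag{1.1}$$
The $m$-step preconditioner $M_m$ of Adams [1983] is given by $M_m^{-1}K=I-(I-P^{-1}K)^m$. We write $\kappa_m(\omega)$ for the ratio of the extreme eigenvalues of $M_m^{-1}K$.

In a *$c$-color ordering* the unknowns are divided into at most $c$ classes, with no coupling inside a class, and are numbered one class after another. A solve with $P$ then takes $O(c)$ parallel stages.

Up to a symmetric permutation, $P$ depends only on which member of each coupled pair of unknowns comes first. Hence every ordering is equivalent to a $c$-color ordering, with $c$ the number of unknowns in the longest increasing chain of couplings. For the five-point stencil on an $n\times n$ grid, the red/black ordering has $c=2$ and the natural rowwise ordering has $c=2n-1$.

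These two cases are classical. With the rowwise ordering, a suitable $\omega$ reduces the condition number from order $n^2$ to order $n$ (Habetler and Wachspress [1961], Young [1971], Axelsson [1972]). With the red/black ordering overrelaxation brings no such gain (Young [1971], Alefeld [1982], Kuo and Chan [1990]). Adams [1983] noted that the two-color theory gives no optimal $\omega$ for more colors. She conjectured that $\omega=1$ is a good choice when $c$ is small, and suggested that overrelaxation pays increasingly as $c$ grows.

The conflict between parallelism and convergence has since been studied extensively, chiefly for incomplete factorizations; see Duff and Meurant [1989], Eijkhout [1991], and Doi and Washio [1999]. We know of no earlier sharp bound for SSOR that holds over all orderings with a given number of colors.

Section 2 determines $\kappa_1(\omega)$ for every matrix, ordering and $\omega$, within an absolute constant for Stieltjes matrices and within $O(\log c)$ in general. It shows that overrelaxation never improves on $\omega=1$ by more than a factor $O(c\log c)$.

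Section 3 optimizes over orderings for Dirichlet Laplacians. On any finite region of a cubic lattice, the largest possible gain over $\omega=1$ has the order $\sqrt c$, provided $c\le 1/(6\sqrt\lambda)$, where $\lambda$ is the smallest eigenvalue of $K$. On the square grid the problem is solved for every $c$.

All results concern a single parameter $\omega$. The lower bounds are for condition numbers, not for conjugate gradient iteration counts.

Norms are Euclidean. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that this holds in both directions. The constant $C$ is absolute unless stated otherwise.

## 2. The m-Step SSOR Preconditioner

### 2.1. A Rayleigh Quotient

Put
$$H=I-2U,\qquad \tau=\frac{2-\omega}{\omega}.$$
Then $H+H^T=2K$ and $P=(\tau I+H)^T(\tau I+H)/(4\tau)$. Therefore
$$\frac{x^TPx}{x^TKx}=\frac{q(x)+2\tau}{4\tau},\qquad q(x)=\frac{\tau^2\|x\|^2+\|Hx\|^2}{x^TKx}, \tag{2.1}$$
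and
$$\kappa_1(\omega)=\frac{q_{\max}+2\tau}{q_{\min}+2\tau}. \tag{2.2}$$

Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $K$, and let
$$\sigma=\frac1{\|H^{-1}\|},\qquad \nu=\max_{x\ne0}\frac{\|Hx\|^2}{x^TKx}.$$
The ordering enters only through $\sigma$ and $\nu$. Since $x^TKx=x^THx\le\|x\|\|Hx\|$ and $He_1=e_1$, testing with the extreme eigenvectors of $K$ gives
$$\lambda\le1\le\Lambda\le\nu,\qquad \sigma\le1,\qquad \sigma^2\le\nu\lambda\le\|H\|^2. \tag{2.3}$$
The same inequality and the definition of $q$ give
$$\tfrac12\Big(\frac{\tau^2}{\lambda}+\nu\Big)\le q_{\max}\le\frac{\tau^2}{\lambda}+\nu,\qquad q_{\min}\ge\max\Big(\sigma,\ 2\tau,\ \frac{\tau^2}{\Lambda}\Big). \tag{2.4}$$

The classical estimate of $\kappa_1$ comes from the upper bound for $q_{\max}$ together with $q_{\min}\ge2\tau$. A converse requires an upper bound for $q_{\min}$. That is, we must exclude the possibility that some ordering compresses the spectrum of $P^{-1}K$ from above.

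### 2.2. Analysis of the Condition Number

For a $c$-color ordering define
$$\ell=1+\tfrac12\lceil\log_2c\rceil .$$
If $K$ is a Stieltjes matrix, that is, if $U\ge0$ entrywise, we take $\ell=3$ instead.

**Lemma 1.** *Let $T$ be $H$ or $H^{-1}$. Let $T_j$ be its leading principal submatrix of order $j$, and let $B_j=(T_j+T_j^T)/2$. Then*

1. *$\|T_{j+1}\|\le\|T_j\|+2$, and $\|T\|\le2c-1$;*
2. *$\|T_j\|\le\ell\,\|B_j\|$.*

**Proof.** In both cases $T$ is upper triangular, with an identity block on the diagonal for each color. Its symmetric part is $K$ or $H^{-T}KH^{-1}$, and so is positive definite. Write
$$T_{j+1}=\begin{bmatrix}T_j&2b\\0&1\end{bmatrix}.$$
Positive definiteness of $B_{j+1}$ gives $bb^T\le B_j$, so $\|b\|^2\le\|T_j\|$. Hence
$$\|T_{j+1}\|^2\le\|T_j\|^2+4\|b\|^2+1\le(\|T_j\|+2)^2 .$$
The same calculation applies when a whole color is added at once, and this proves (1).

To prove (2), bisect the list of colors repeatedly. This writes the skew matrix $T_j-B_j$ as a sum of at most $\lceil\log_2c\rceil$ block diagonal matrices. Their blocks have the form
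$$\begin{bmatrix}0&C\\-C^T&0\end{bmatrix},$$
where $C$ is an off-diagonal block of $B_j$. As $C$ is also a block of $B_j-\frac12\|B_j\|I$, its norm is at most $\frac12\|B_j\|$. This gives (2) in general.

Now let $U\ge0$. Then $H^{-1}=\sum_i(2U)^i\ge0$, so $\|T_j\|\le\|T_j+T_j^T\|=2\|B_j\|$ for $T=H^{-1}$. By the Perron–Frobenius theorem, $\|U\|\le\|U+U^T\|=1-\lambda$. Thus $\|H\|\le3$, and (2) for $T=H$ follows from $\|B_j\|\ge1$. ∎

The logarithmic estimate is the familiar bound for triangular truncation (Kwapień and Pełczyński [1970]). Oswald [1994] and Oswald and Zhou [2017] use it to bound the SOR convergence factor from above. Here it is applied to the inverse of a triangular factor, and leads to a lower bound.

**Lemma 2.** *For every $\tau>0$,*
$$q_{\min}\le\ell(\sigma+4\tau)+\tau^2/\Lambda .$$

**Proof.** First let $\tau\le1$, and take $T=H^{-1}$. Since $\|T_1\|=1$, there is a largest $j$ for which $w=\|T_j\|\le1/\tau$. If $j=N$, then $w=1/\sigma$. Otherwise Lemma 1 gives $1/\tau<w+2\le3w$. In either case $1/w\le\max(\sigma,3\tau)$.

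Let $y$ be a unit eigenvector for the largest eigenvalue of $B_j$, extended by zeros, and put $x=Ty$. Because $T$ is upper triangular, $x$ is $T_jy$ extended by zeros. Thus
$$\|x\|\le w,\qquad \|Hx\|=1,\qquad x^TKx=x^Ty=\|B_j\|\ge w/\ell .$$
It follows that $q(x)\le\ell(\tau^2w+1/w)\le\ell(\sigma+4\tau)$.

Next let $\tau>1$, and take $T=H$. Let $j$ be the largest index for which $w=\|T_j\|\le\tau$. Let $x$ be a unit eigenvector for the largest eigenvalue of $B_j$, extended by zeros. Then $\|Hx\|\le w$, and
$$q(x)\le(\tau^2+w^2)/\|B_j\| .$$
If $j=N$, this is at most $\tau^2/\Lambda+\ell\tau$. Otherwise $w\ge\tau/3$, and it is at most $\ell(\tau^2/w+w)\le4\ell\tau$. ∎

**Theorem 1.** *Let $K$ be symmetric positive definite with unit diagonal, in any $c$-color ordering, and let $0<\omega<2$. Then*
$$\frac{F(\tau)}{12\,\ell}\le\kappa_1(\omega)\le\frac52F(\tau),\qquad F(\tau)=\frac{\tau^2/\lambda+\nu}{\sigma+\tau+\tau^2/\Lambda}. \tag{2.5}$$

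**Proof.** By (2.2), $\kappa_1\le q_{\max}/q_{\min}$. By (2.4), the denominator of $F$ is at most $\frac52q_{\min}$ and its numerator is at least $q_{\max}$. This gives the upper bound.

By Lemma 2, $q_{\min}+2\tau$ is at most $6\ell$ times the denominator of $F$. By (2.4), $q_{\max}$ is at least half its numerator. The lower bound now follows from (2.2). ∎

### 2.3. Choosing ω and m

Put
$$\Gamma=\sqrt{\nu/\lambda},\qquad \kappa_0=\min(\Gamma,\ \Lambda/\lambda),\qquad \omega_*=\frac2{1+\sqrt{\nu\lambda}} .$$

**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold.*

1. *For every $\omega$, $\ \kappa_1(\omega)\ge\kappa_0/(30\ell)$. Also $\kappa_1(\omega_*)\le2\kappa_0$.*
2. *For every $\omega$, $\ \kappa_1(\omega)\ge\sqrt{\Lambda/\lambda}\,/(30\ell)$.*
3. *For $1\le\omega<2$, $\ \kappa_1(1)\le48\,c\,\ell\,\kappa_1(\omega)$.*

**Proof.** Let $a=\tau^2/\lambda+\nu$. By (2.3) and the arithmetic–geometric mean inequality,
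$$\frac\sigma a\le\frac1\Gamma,\qquad \frac\tau a\le\frac1{2\Gamma},\qquad \frac{\tau^2}{\Lambda a}\le\frac\lambda\Lambda. \tag{2.6}$$
Hence $F\ge\frac25\kappa_0$, and Theorem 1 gives the lower bound in (1).

At $\omega_*$ we have $\tau=\tau_*=\sqrt{\nu\lambda}$ and $a=2\nu$. Then (2.4) gives
$$\kappa_1(\omega_*)\le\frac{2\nu}{\max(2\tau_*,\ \tau_*^2/\Lambda)}\le2\kappa_0 .$$
Part (2) follows from (1), since $\nu\ge\Lambda$.

For (3), note that (2.3) and Lemma 1 give $1/(2c)\le\tau_*\le2c$. Hence, by (2.4),
$$\kappa_1(1)\le\tfrac12\Big(\frac1\lambda+\nu\Big)=\frac\Gamma2\Big(\frac1{\tau_*}+\tau_*\Big)\le2c\,\Gamma .$$
If $\omega\ge1$, then $\tau^2/\Lambda\le\tau$, and (2.6) gives $F\ge\Gamma/2$. Thus $\kappa_1(\omega)\ge\Gamma/(24\ell)$. ∎

The value $\omega_*$ is not new. It minimizes the classical upper bound, and yields $\kappa_1\le(1+\Gamma)/2$; see Axelsson and Barker [1984], whose parameter $\delta$ is $(\nu-2)/4$. Part (1) shows that no other $\omega$ is better by more than a factor $60\ell$. Part (2) shows that the square-root reduction found for the model problem cannot be surpassed, beyond the factor $30\ell$, for any matrix in any ordering. Part (3) is Adams's conjecture for general matrices.

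**The logarithm is needed.** Let $C$ be the $c\times c$ matrix with zero diagonal and entries $1/(\pi(i-j))$ elsewhere. Hilbert's inequality gives $\|C\|\le1$. Let $C_+$ be the strictly upper triangular part of $C$. Testing with the vector of ones gives $\|C_+\|\ge(\ln c-1)/\pi$. Put
$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=I+\tfrac12C\otimes J,\qquad H^{-1}=I+C_+\otimes J .$$

The symmetric part of $H^{-1}$ is $B$. Hence $K=(H+H^T)/2=H^TBH$ is positive definite, has unit diagonal, and is in a $c$-color ordering. By (2.2), as $\omega\to2$, $\kappa_1(\omega)$ tends to the condition number of $B$, which is at most $3$. On the other hand $\lambda\le\|B\|/\|H^{-1}\|^2$, so $\sqrt{\Lambda/\lambda}\gtrsim\ln c$ for large $c$. The order of $\ell$ in Theorems 1 and 2(1),(2) is therefore best possible.

**Plane stress.** Consider a positive definite system on an $n\times n$ grid with several unknowns per node. Suppose its interior stencil is fixed and has matrix coefficients $K_s$, indexed by the offset $s$, with
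$$K_s=K_{-s},\qquad \sum_sK_s=0,\qquad K_0\text{ not diagonal}.$$
Linear elements for isotropic plane stress on a uniform mesh of right triangles with parallel diagonals have these properties. Indeed, the off-diagonal entry of $K_0$ is a nonzero multiple of $\int\phi_x\phi_y=\pm1$, where $\phi$ is a nodal basis function.

Number the nodes rowwise, with the unknowns of each node consecutive, and let $H_0$ be the diagonal block of $H$ at a node. Exactly one of the offsets $\pm s$ points to a later node. So at interior nodes $H$ maps a constant field $z$ to $(H_0-K_0)z$, and $H_0\ne K_0$.

Choose $z$ with $(H_0-K_0)z\ne0$, and let $x$ be $z$ times a fixed smooth bump function supported inside the plate. With constants depending on the stencil,
$$\|x\|^2\asymp n^2,\qquad \|Hx\|^2\gtrsim n^2,\qquad x^TKx\lesssim1$$
for large $n$. Thus $\kappa_0\gtrsim n^2$, and Theorem 2 gives $\kappa_1(\omega)\gtrsim n^2/\log n$ for every $\omega$. This agrees with Tables I and II of Adams [1983], where overrelaxation in the natural ordering helps much less for plane stress than for Laplace's equation.

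We now allow more than one step.

**Theorem 3.** *If $K$ is a Stieltjes matrix with unit diagonal, then for every ordering and every $m\ge1$,*
$$\inf_\omega\kappa_m(\omega)\asymp1+\frac{\Gamma}{m},\qquad \kappa_1(1)\asymp\frac1\lambda .$$

**Proof.** Since $\|H\|\le3$, we have $\nu\le9/\lambda$. Hence $\kappa_0\ge\Gamma/3$ and $F(1)\asymp1/\lambda$. The second statement follows from Theorem 1.

By (2.1) and (2.4), the eigenvalues $\theta$ of $P^{-1}K$ lie in $(0,1]$. Those of $M_m^{-1}K$ are $p(\theta)=1-(1-\theta)^m$. The function $p$ is increasing on $(0,1]$ and satisfies
$$\max\Big(\theta,\ \frac{m\theta}{1+m\theta}\Big)\le p(\theta)\le\min(1,m\theta).$$
Thus $\kappa_m\ge\max(1,\kappa_1/m)$, and Theorem 2 gives the lower bound. At $\omega_*$, (2.1) and (2.4) give $1/\theta_{\min}\le(1+\Gamma)/2\le\Gamma$. Therefore $\kappa_m(\omega_*)\le1/p(\theta_{\min})\le1+\Gamma/m$. ∎

## 3. Multi-Color Orderings

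### 3.1. Unbalanced Nodes

Let $\Omega$ be a finite set of nodes in an infinite connected graph in which every node has degree $\Delta$. Let $K$ be the Dirichlet Laplacian on $\Omega$, scaled to unit diagonal. If vectors are extended by zero outside $\Omega$, then
$$x^TKx=E(x)=\frac1\Delta\sum_{\text{edges }vw}(x_v-x_w)^2 .$$
This is a Stieltjes matrix. In Sections 3.1 and 3.2 the constants may depend on $\Delta$.

A node of $\Omega$ is *interior* if all its neighbors are in $\Omega$. The other nodes of $\Omega$ form the set $\partial\Omega$. Each of them has an edge leaving $\Omega$, so
$$\sum_{v\in\partial\Omega}x_v^2\le\Delta E(x). \tag{3.1}$$

Direct each edge of $\Omega$ from the earlier to the later node. An interior node is *unbalanced* if its numbers of incoming and outgoing edges differ. Let $\mathcal U$ be the set of unbalanced nodes, and put
$$\mu=\max_{x\ne0}\frac{\sum_{v\in\mathcal U}x_v^2}{E(x)} .$$
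Unbalanced nodes are related to the incompatible nodes used to rank orderings for incomplete factorizations (Doi and Washio [1999]). Orderings of small total imbalance are studied in graph theory by Biedl et al. [2005].

**Lemma 3.** *For every ordering, $\nu\asymp1+\mu$.*

**Proof.** Let $e(v)$ be the number of edges $v\to w$ with $w\in\Omega$. Then
$$(Hx)_v=\Big(1-\frac{2e(v)}\Delta\Big)x_v+\frac2\Delta\sum_{v\to w}(x_v-x_w).$$
By the Cauchy–Schwarz inequality, the vector formed by the last terms has norm at most $2\sqrt{E(x)}$.

The coefficient of $x_v$ is at most $1$ in modulus. It vanishes at balanced interior nodes and has modulus at least $1/\Delta$ on $\mathcal U$. With (3.1) this gives
$$\frac{\sqrt\mu}\Delta-2\le\sqrt\nu\le2+\sqrt{\mu+\Delta}.$$
Since $\nu\ge1$, the lemma follows. ∎

### 3.2. General Regions

On the lattice $\mathbb Z^d$, for $c\ge2$, define the *folded coloring*
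$$g(v)=1+\operatorname{dist}\big(v_1+\dots+v_d-d,\ 2(c-1)\mathbb Z\big). \tag{3.2}$$
Along any grid line the colors rise from $1$ to $c$, fall back to $1$, and so on. For $c=2$ this is the red/black coloring. It applies to a region of any shape.

**Theorem 4.** *Let $K$ be a Dirichlet Laplacian as in Section 3.1.*

1. *For every ordering,*
$$\inf_\omega\kappa_m(\omega)\asymp1+\frac1m\sqrt{\frac{1+\mu}\lambda}.$$
2. *If $c\le1/(6\sqrt\lambda)$, then $\kappa_1(\omega)\gtrsim1/(\lambda\sqrt c)$ for every $c$-color ordering and every $\omega$.*
3. *If $\Omega\subset\mathbb Z^d$ and $2\le c\le1/(6\sqrt\lambda)$, the folded coloring with $\omega=2/(1+c^{-1/2})$ has $\kappa_1(\omega)\lesssim1/(\lambda\sqrt c)$.*
4. *If $\Delta$ is odd, then $\kappa_1(\omega)\gtrsim1/\lambda$ for every ordering and every $\omega$.*

**Proof.** Part (1) combines Theorem 3 and Lemma 3.

To prove (2), let $g(v)\in\{1,\dots,c\}$ be the color of $v$. Put $g=0$ outside $\Omega$, and direct the edges that join $\Omega$ to its complement into $\Omega$. Let $x$ be a unit eigenvector for $\lambda$, and consider
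$$X=\sum_{v\to w}\big(g(w)x_w^2-g(v)x_v^2\big),$$
where the sum is over all edges that meet $\Omega$.

Collect the terms by nodes. Balanced interior nodes contribute nothing, so (3.1) gives
$$X\le c\Delta(\mu+\Delta)\lambda .$$
On the other hand, each term equals
$$\big(g(w)-g(v)\big)\frac{x_v^2+x_w^2}2+\frac{g(v)+g(w)}2\,(x_w^2-x_v^2),$$
and so is at least $\frac12(x_v^2+x_w^2)-c\,|x_w^2-x_v^2|$. The Cauchy–Schwarz inequality gives $\sum|x_w^2-x_v^2|\le\Delta\sqrt{2\lambda}$. Hence
$$X\ge\Delta\big(\tfrac12-c\sqrt{2\lambda}\big)\ge\Delta/4 .$$
The two bounds together yield
$$\mu+\Delta\ge\frac1{4c\lambda}, \tag{3.3}$$
and (2) follows from (1).

To prove (3), put $p=c-1$. A node can be unbalanced in (3.2) only if $p$ divides $v_1+\dots+v_d-d$. With each such node $v$ associate the segment $L$ of $p$ consecutive lattice points that starts at $v$ in the first coordinate direction. These segments are disjoint. Averaging $x_v^2\le2x_w^2+2(x_v-x_w)^2$ over $w\in L$ gives
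$$x_v^2\le\frac2p\sum_{w\in L}x_w^2+2p\sum_{\text{edges }ww'\text{ of }L}(x_w-x_{w'})^2 .$$
Summing over $v$, we obtain for every $c\ge2$
$$\mu\le\frac2{p\lambda}+4dp . \tag{3.4}$$
In the stated range of $c$, Lemma 3 now gives $\nu\lesssim1/(c\lambda)$. With $\tau=c^{-1/2}$, (2.4) gives
$$\kappa_1\le\frac{\tau^2/\lambda+\nu}{2\tau}\lesssim\frac1{\lambda\sqrt c}.$$

Finally, if $\Delta$ is odd, every interior node is unbalanced. Then $\mu+\Delta\ge1/\lambda$ by (3.1), and (4) follows from (1). ∎

By Theorem 3, the choice $\omega=1$ gives order $1/\lambda$ in every ordering. So in the range of parts (2) and (3), the value of overrelaxation with $c$ colors on a cubic lattice is a factor of exact order $\sqrt c$. On the honeycomb lattice it is a bounded factor, however many colors are used.

### 3.3. The Square Grid

Now let $\Omega=\{1,\dots,n\}^2\subset\mathbb Z^2$, with $n\ge3$. Here $\lambda=1-\cos\frac\pi{n+1}\asymp n^{-2}$. Theorem 4(2) covers only $c$ up to a small multiple of $n$. To go further, we show that an ordering with few unbalanced nodes has a directed path almost as long as the longest one in the rowwise ordering.

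Let $S$ be a square block of interior nodes containing $D$ unbalanced nodes. Call a column of $S$ *bad* if it belongs to some interval $I$ of consecutive columns that together contain at least $|I|/2$ of these nodes. Call it *good* otherwise. Rows are classified in the same way.

There are at most $4D$ bad columns, and at most $4D$ bad rows. This is the usual covering argument for the maximal function. A minimal family of such intervals covering the bad columns contains no column more than twice, so its total length is at most $4D$.

**Lemma 4.** *Let $R\subset S$ be a rectangle with at least two rows and two columns, whose outer rows and columns are good. Let $v\in R$ lie in a good column. Then some directed path leads from $v$ to a corner of $R$.*

**Proof.** Consider the nodes that can be reached from $v$ within $R$, including $v$ itself, and that lie in a good row or a good column. Let $w$ be one of highest color among them. Let $Z$ be the set of nodes that can be reached from $w$ within $R$, including $w$. By the choice of $w$, no other node of $Z$ lies in an outer row or column of $R$.

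Suppose that $w$ is not a corner. After interchanging rows and columns if necessary, $w$ lies in a good column and in neither outer row. Since $Z$ is connected, the columns it meets form an interval $I$ containing the column of $w$.

Every edge between $Z$ and $R\setminus Z$ enters $Z$. Each column of $I$ contains at least two such edges, one above and one below $Z$.

The only edge that can leave $Z$ is a horizontal edge from $w$ to the outside of $R$. If it does leave, the row of $w$ also contains a horizontal edge entering $Z$, because the opposite end of that row is not in $Z$.

The edges entering $Z$ therefore outnumber those leaving it by at least $2|I|$. A balanced node contributes nothing to this excess, and any other node contributes at most $4$. So $Z$ contains at least $|I|/2$ unbalanced nodes, and the column of $w$ is bad. This is a contradiction. ∎

**Lemma 5.** *Every $c$-color ordering of the square grid satisfies $2n-c\lesssim1+\mu$.*

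**Proof.** We first count bad lines. Let $t\ge2$ be an integer, and let $S\subset[t,n+1-t]^2$ be a square with $s\le28t$ nodes on a side. The vector
$$x_v=\max\big(0,\ 1-\operatorname{dist}_\infty(v,S)/t\big)$$
equals $1$ on $S$ and vanishes outside $\Omega$. It satisfies $E(x)\le\frac12(s/t+2)^2\le450$. Hence $S$ contains at most $450\mu$ unbalanced nodes, and has at most $1800\mu$ bad columns and at most $1800\mu$ bad rows.

Put $A=6000(1+\mu)$. For a power of two $t$ with $2\le t\le n/14$, let $S_t=[t,13t]^2$. We prove the following by induction on $t$.

$(*)$ *If $v\in[2t,4t]^2$ lies in a column that is good for $S_t$, then a directed path with at least $v_1+v_2-8A$ edges starts at $v$.*

If $t<A$, there is nothing to prove. If $t\ge A$, the count of bad lines allows us to choose
$$R=[a_1,b_1]\times[a_2,b_2],\qquad a_i\in[t,2t],\quad b_i\in[12t,13t],$$
so that its outer lines are good for $S_t$ and column $a_1$ is also good for $S_{t/2}$. Lemma 4 gives a directed path from $v$ to a corner of $R$.

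If that corner has a coordinate $b_i$, the path has at least $8t\ge v_1+v_2$ edges. Otherwise it ends at $(a_1,a_2)$ after at least $v_1+v_2-a_1-a_2$ edges, and $(*)$ for $t/2$ continues it from there. This proves $(*)$. By symmetry, the corresponding statement holds at each corner of $\Omega$.

If $n<28A$, the lemma is immediate. Otherwise let $t$ be the largest power of two not exceeding $n/14$, so that $t>n/28\ge A$. Let $S=[t,n+1-t]^2$.

Choose a rectangle $R\subset S$ whose outer lines are good for $S$ and lie at distances between $t$ and $2t$ from the sides of $[0,n+1]^2$. Require also that each outer column be good for the two corner copies of $S_{t/2}$ that it meets. At most $5400\mu<t$ choices are excluded for each line, so such an $R$ exists.

Choose $v$ in a middle row of $\Omega$, in a column that is good for $S$ and lies within distance $A$ of the center. By Lemma 4, a directed path leads from $v$ to a corner of $R$. By symmetry we may take it to be the lower left corner. Continue the path by $(*)$ for $t/2$. The result is a path from $v$ with at least
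$$v_1+v_2-8A\ge n-9A$$
edges.

Reversing the ordering does not change $\mathcal U$. So there is also a directed path with at least $n-9A$ edges that ends at $v$. Colors increase strictly along the union of the two paths, and hence $c\ge2n-18A$. ∎

**Theorem 5.** *Let $K$ be the five-point Dirichlet Laplacian on an $n\times n$ grid, $n\ge3$. Let $c\ge2$ and $m\ge1$, and put $k=\max(2n-1-c,\,0)$. The infimum of $\kappa_m(\omega)$ over all $c$-color orderings and all $\omega\in(0,2)$ satisfies*
$$\inf\kappa_m(\omega)\asymp1+\frac nm\sqrt{1+\frac{nk}c}\,, \tag{3.5}$$
*with absolute constants. This order is attained by the folded coloring (3.2) with $\omega=\omega_*$.*

**Proof.** By Theorem 4(1) and the proof of Theorem 3, it suffices to show two things: that $1+\mu\gtrsim1+nk/c$ for every $c$-color ordering, and that the folded coloring satisfies the reverse inequality.

If $c\le1/(6\sqrt\lambda)$, then (3.3) gives $1+\mu\gtrsim n^2/c\gtrsim nk/c$. Otherwise $c\ge n/14$, and Lemma 5 gives $1+\mu\gtrsim k\gtrsim nk/c$. This proves the lower bound.

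Now take the folded coloring. If $c<n$, then $k\ge n$, and (3.4) gives $\mu\lesssim n^2/c\le nk/c$. If $c\ge2n-1$, no interior node is unbalanced and $\mu=0$.

In the remaining range $n\le c<2n-1$, the unbalanced nodes lie on the diagonal $v_1+v_2=c+1$. There is at most one in each row, and it has $v_1\ge n-k$. Summing differences from $v$ to the right boundary shows that $x_v^2$ is at most $k+1$ times the sum of the squared differences in its row. Hence $\mu\le4(k+1)\lesssim1+nk/c$. ∎

Table I lists the cases of (3.5) for $m=1$.

**Table I. Order of the best SSOR condition number on the $n\times n$ grid**

| Number of colors | Best ordering and best $\omega$ | Any ordering, $\omega=1$ |
|---|---|---|
| $2\le c\le(2-\varepsilon)n$, $\varepsilon>0$ fixed | $n^2/\sqrt c$ | $n^2$ |
| $c=2n-1-k$, $1\le k\le n-1$ | $n\sqrt k$ | $n^2$ |
| $c\ge2n-1$ | $n$ | $n^2$ |

## 4. Summary and Conclusions

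Theorem 1 gives the SSOR condition number for every ordering and every single parameter $\omega$. It is exact within an absolute constant for Stieltjes matrices, and within a factor $O(\log c)$ in general, which cannot be reduced in order. To the same accuracy, Theorem 2 shows that the classical parameter $\omega_*$ is optimal and that SSOR can at best take the square root of the condition number. It also bounds the gain from overrelaxation in terms of the number of colors alone.

For lattice Laplacians, the quality of an ordering is governed by its unbalanced nodes. With $c\le1/(6\sqrt\lambda)$ colors on a cubic lattice region, the best gain over $\omega=1$ has the order $\sqrt c$. This makes both parts of Adams's conjecture precise.

On the square grid no ordering improves on the order $n$ of the rowwise ordering, and this order requires $2n-O(1)$ colors. Removing any fixed fraction of the $2n-1$ colors raises the best condition number to order at least $n^{3/2}$.

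The constants in Lemma 5 are large, and we have not tried to reduce them. For cubes in three or more dimensions, the range of $c$ between $1/(6\sqrt\lambda)$ and the number of colors of the natural ordering remains open. Lower bounds for conjugate gradient iteration counts, and for the parametrized $m$-step preconditioner, would require information about the interior of the spectrum and are not obtained here.
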